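# Newton Steps from Sign-Changing Phase Gains: Settling-Time Limits of Averaged Bounded Extremum Seeking on Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract—** In extremum seeking with bounded update rates, each parameter has one probing frequency and one phase gain. A Hessian estimate can therefore act on the average system only through a diagonal matrix. We determine how closely this system can imitate Newton's method on a strongly convex quadratic map when the gains are bounded but may vary in time. Let $\delta$ be the smallest eigenvalue of the Hessian scaled by the gain bounds. Nonnegative gains need time of order $1/\delta$ to halve the worst initial error. With gains of both signs, the least time needed to reduce every error by a factor $\varepsilon\le 1/2$, while the excess cost stays below $P\ge2$ times its initial value, is of order
$$\frac1{\sqrt{P\delta}}+\ln\frac1{\delta\varepsilon}.$$
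The lower bound holds for every gain signal. The upper bound is attained, for arbitrary coupling, by a schedule computed from the Hessian whose transition matrix is exactly $\varepsilon I$. When only bounds on the Hessian are known, the best predetermined schedule takes time $\delta^{-1/2+o(1)}\ln(1/\varepsilon)$. The constants depend on the dimension and on the spread of the scaled diagonal entries. The bounds extend to the oscillatory system as the probing frequency $\omega$ tends to infinity, for gains of total variation $o(\sqrt\omega)$.

## I. Introduction

The convergence rate of gradient-based extremum seeking (ES) is set by the unknown Hessian of the map. Newton-based schemes remove this dependence by multiplying the gradient estimate by an estimate of the inverse Hessian [1]–[3]. In the bounded ES scheme of Scheinker and Krstić [4], no gradient estimate is available to be multiplied. The measured cost enters only the phases of the probing signals, which is what keeps the update rates bounded.

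Karimi, Mojiri, Ghadiri-Modarres and Mohammadpour [5] recently proposed setting the phase gains of bounded ES from an inverse-Hessian estimate, in order to give all parameters the same assigned rate. Their analysis assumes weak Hessian coupling, and they leave strongly coupled maps for future work. Their scheme has $n$ adjustable gains, whereas the inverse Hessian has $n(n+1)/2$ entries. We ask what the best possible use of these $n$ gains can achieve.

Several related effects are known. Time-varying feedback can overcome the limits of a decentralized structure [6]. Adding a rotation to a linear gradient flow can equalize its decay rates, if a full matrix gain is available [7], [8]. In discrete time, over-relaxation and long steps accelerate descent without momentum [9]–[11], and negative coordinate step sizes have been observed to help in experiments [12]. A flow cannot take long steps, and we show that bounded nonnegative gains give no comparable acceleration. To our knowledge, the optimal time under bounded diagonal gains of both signs has not been determined before.

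This paper makes three contributions. They concern the average system on quadratic maps, with constants that depend on the dimension and on the spread of the scaled diagonal entries. First, we prove lower bounds on the settling time for every bounded gain signal, and hence for every adaptation law. They exclude a settling time that is independent of the coupling. Second, for a known Hessian we construct an exact Newton step whose duration matches the lower bound simultaneously in conditioning, accuracy and overshoot. No weak-coupling assumption is needed. Third, we find the optimal exponent for predetermined schedules that use only bounds on the Hessian. This measures what a Hessian estimate is worth in this structure.

Section II derives the average system and the lower bounds. Section III gives the constructions and returns to the oscillatory system. Section IV solves a two-parameter example in closed form, and Section V concludes.

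### A. Notation and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $[A,B]=AB-BA$. Table I lists the main symbols.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $u_i\in[-1,1]$ | Phase gain $i$ divided by its bound |
| $R$ | Hessian scaled by the gain bounds |
| $\delta$ | Smallest eigenvalue of $R$; in Theorems 1(c) and 3, a lower bound for it |
| $\Phi(t)$ | Transition matrix of the average system (4), with $\Phi(0)=I$ |
| $\varepsilon$, $P$ | Required error reduction and permitted cost overshoot |

## II. Bounded Extremum Seeking with Time-Varying Gains

### A. The Existing Scheme

Let $n\ge2$, and consider minimizing
$$J(\theta)=J^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),\qquad H=H^T\succ0 .$$
The update law is
$$\dot\theta_i=\sqrt{\alpha_i\omega_i}\,\sin\big(\omega_it+\gamma_i(t)J(\theta)\big),\qquad i=1,\dots,n, \tag{1}$$
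where $\alpha_i>0$ and $\omega_i=\bar\omega_i\omega$ with distinct positive rationals $\bar\omega_i$. The bound $|\dot\theta_i|\le\sqrt{\alpha_i\omega_i}$ holds for any gains $\gamma_i$. Maximization is covered by changing the signs of $J$ and $\gamma$. With $\tilde\theta=\theta-\theta^*$, the average system is
$$\dot{\tilde\theta}=-\tfrac12\operatorname{diag}\big(\alpha_i\gamma_i(t)\big)H\tilde\theta . \tag{2}$$

In [4] the gains are constant. In [5], $\gamma=\Gamma\mu$, where $\mu$ is a positive vector and $\Gamma$ estimates $H^{-1}$. Even a perfect estimate leaves a constant diagonal gain in (2). The system matrix is then similar to $-\frac12H^{1/2}\operatorname{diag}(\alpha_i\gamma_i)H^{1/2}$. It is Hurwitz exactly when every $\gamma_i$ is positive, and in that case its eigenvalues can all coincide only if $H$ is diagonal.

For example, take $H=\left[\begin{smallmatrix}3&1\\1&4.5\end{smallmatrix}\right]$ as in [5], with equal $\alpha_i$, equal $\mu_i$ and $\Gamma=H^{-1}$. The two rates are in the ratio $1:0.56$. Equal rates on a coupled map require gains that keep varying.

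### B. Average System

We call the gains *admissible* if they are measurable and $|\gamma_i(t)|\le\bar\gamma_i$ for given $\bar\gamma_i>0$. Such a bound limits the phase error caused by an error in the measured cost. Without it, (2) could be made arbitrarily fast by rescaling the gains.

The next lemma is a version of the usual approximation [4], [13] that is uniform over gain signals. Its proof uses the change of variables from [5]. Complex initial conditions are included for use in Section III-E.

**Lemma 1.** *Fix $T$ and a bounded set of initial conditions in $\mathbb C^n$. There is a constant $C$ with the following property. If admissible gains have total variation $V$ on $[0,T]$ and $C(1+V)\le\sqrt\omega$, then the solutions of (1) and (2) with the same initial condition differ by at most $C(1+V)/\sqrt\omega$ on $[0,T]$.*

*Proof.* By mollification it suffices to treat smooth gains. The solutions of (2) lie in a ball that does not depend on the gains. We work up to the first time at which the two solutions are a distance $2$ apart. Until then $J$ and $\nabla J$ are bounded, and $\dot\theta=O(\sqrt\omega)$.

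Put $\psi_i=\omega_it+\gamma_iJ$ and $\xi_i=\theta_i+\sqrt{\alpha_i/\omega_i}\cos\psi_i$. Then
$$\dot\xi_i=-\gamma_i\sum_j\sqrt{\alpha_i\alpha_j\bar\omega_j/\bar\omega_i}\;\partial_jJ\,\sin\psi_i\sin\psi_j-\sqrt{\alpha_i/\omega_i}\;\dot\gamma_iJ\sin\psi_i .$$
The last term has integral $O(V/\sqrt\omega)$. The first term equals $-\frac12\alpha_i\gamma_i\partial_iJ$ plus finitely many terms $b(t)e^{\mathrm i\sigma\omega t}$. In each of these, $\sigma\ne0$ is fixed, and $b$ is bounded with variation $O(\sqrt\omega+V)$. Integration by parts bounds their integrals by $O((\sqrt\omega+V)/\omega)$.

Since $\xi-\theta=O(\omega^{-1/2})$, Gronwall's inequality gives the stated estimate. That estimate is at most $1$, so the distance $2$ is never reached. ∎

Now set
$$D=\tfrac12\operatorname{diag}(\alpha_i\bar\gamma_i),\quad R=D^{1/2}HD^{1/2},\quad u_i=\gamma_i/\bar\gamma_i,\quad x=D^{-1/2}\tilde\theta,\quad z=R^{1/2}x .$$
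Then $J-J^*=|z|^2/2$, and (2) takes the equivalent forms
$$\dot x=-U(t)Rx,\qquad U=\operatorname{diag}(u_i), \tag{3}$$
$$\dot z=-\sum_iu_i(t)A_iz,\qquad A_i=R_{ii}\,h_ih_i^T . \tag{4}$$
Here $h_i$ is the $i$th column of $R^{1/2}$, normalized to unit length. An *input* is a measurable function $u$ with values in $[-1,1]^n$.

**Assumption 1.** For some $r\in(0,1]$, we have $r\le R_{ii}\le1$ for all $i$.

This assumption is in force throughout. The number $R_{ii}$ is the fastest rate of loop $i$ when the other parameters are frozen. Thus the upper bound only fixes the unit of time, and $r$ measures how evenly the gain bounds are chosen. The coupling is unrestricted. For comparison, if $r=1$ and $\sum_{j\ne i}|H_{ij}|\le cH_{ii}$ with $c<1$, as in [5], then Gershgorin's theorem gives $\delta\ge1-c$.

We say that a trajectory is *$(\varepsilon,P)$-settled at time $T$* if
$$|z(T)|\le\varepsilon|z(0)|\quad\text{and}\quad |z(t)|^2\le P|z(0)|^2\ \text{ for }0\le t\le T. \tag{5}$$

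### C. Lower Bounds

Along any given trajectory, an adaptation law produces some input $u(t)$. Parts (a) and (b) below therefore also apply to laws that know both $H$ and $\theta^*$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $P\ge1$. In (a) and (b), let $x(0)$ be an eigenvector of $R$ for its smallest eigenvalue $\delta$, and suppose that (5) holds.*

*(a) For every input,*
$$T\ge\frac1{4n}\Big(\frac1{\sqrt{P\delta}}+\ln\frac1{\delta\varepsilon}\Big).$$

*(b) If all $u_i(t)\ge0$, then $T\ge1/(2\delta)$.*

*(c) Let $0<\delta\le1/9$. Suppose one input gives $\|\Phi(T)\|\le\varepsilon$ for every $R\succeq\delta I$ with unit diagonal. Then, whatever the overshoot,*
$$T\ge\frac{\ln(1/\varepsilon)}{9\sqrt\delta}.$$

*Proof.* For (a) and (b), take $|x(0)|=1$ and put $g=Rx$. Then $|z(0)|^2=\delta$ and $|g(0)|=\delta$. Since $|x(T)|\le|z(T)|/\sqrt\delta\le1/2$,
$$\int_0^T|\dot x|\,dt\ge\tfrac12 . \tag{6}$$

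(a) We have $\|R\|\le\operatorname{tr}R\le n$, so $|\dot x|\le|g|\le\sqrt n\,|z|\le\sqrt{nP\delta}$. By (6), $2\sqrt n\,T\ge1/\sqrt{P\delta}$.

Next, $\dot g=-RUg$ gives $|g(t)|\le\delta e^{nt}$. By (6), $nT\ge\ln(1+n/(2\delta))\ge\ln(1/\delta)$.

Finally, $|\dot z|\le n|z|$ gives $nT\ge\ln(1/\varepsilon)$. Adding the three inequalities proves (a).

(b) Here $|\dot x|^2=g^TU^2g\le g^TUg=-\frac{d}{dt}|z|^2/2$. The Cauchy–Schwarz inequality and (6) give $1/4\le T\delta/2$.

(c) Let $R=\left[\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right]\oplus I$ and $x(0)=v=(1,-1,0,\dots,0)^T/\sqrt2$. By (3), the function $f(\rho)=v^Tx(T)$ is entire and satisfies $|f(\rho)|\le e^{(1+|\rho|)T}$. At $\rho=1$ we have $Rv=0$, so $f(1)=1$. For real $|\rho|\le1-\delta$ we have $f(\rho)=v^T\Phi(T)v$, because $v$ is an eigenvector of $R$. Hence $|f|\le\varepsilon$ on that interval.

The function $f\big((1-\delta)(w+w^{-1})/2\big)$ is therefore bounded by $\varepsilon$ on $|w|=1$ and by $e^{3T}$ on $|w|=e$. It equals $1$ at $w=e^s$, where $s>0$ and $\cosh s=1/(1-\delta)$. This $s$ satisfies $s\le\frac32\sqrt\delta\le\frac12$. Hadamard's three-circle theorem gives $0\le(1-s)\ln\varepsilon+3Ts$, which proves (c). ∎

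Constant gains $u_i\equiv1$ halve every error in time $(\ln2)/\delta$. By (b), nonnegative gains cannot improve on this by more than a factor $2\ln2$, however they are adapted.

## III. Newton Steps with Sign-Changing Gains

### A. Proposed Approach

Loop $i$ can contract or stretch the state along $h_i$. When $\delta$ is small, these directions lie close to a hyperplane, and the normal direction is hard to contract. We combine stretches and contractions into exact rotations, which leave the cost unchanged. Each vector of an orthonormal basis can then be rotated onto some $h_i$, contracted, and rotated back.

For a unit vector $p$, call $E_p(t)=\exp(t\,pp^T)$ a *letter*. A *word* is a finite product of letters, executed from right to left. As the parameter of each letter runs from $0$ to its final value, the word traces a path of matrices starting at $I$. We use three quantities:

- The *value* of a word is the endpoint of its path.
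- Its *peak* is the largest norm on the path.
- Its *length* is the sum of $|t|$ over its letters.

By (4), a word in $h_1,\dots,h_n$ of length $\ell$ is executed by a piecewise constant input in time at most $\ell/r$.

We use the following *substitution rule*. Suppose $p=Qh_i$, where $Q$ is orthogonal and is the value of a word $\mathcal Q$. Then the letter $E_p(t)$ can be replaced by $\mathcal Q\,E_{h_i}(t)\,\mathcal Q^{-1}$, where $\mathcal Q^{-1}$ is the reversed word with opposite signs. After such replacements in an outer word, each point on the new path has the form $\Psi Q^{-1}\Psi'$, with $\Psi$ on the path of an inner word and $\Psi'$ on the outer path. Hence the new peak is at most the outer peak times the largest inner peak.

The orthonormal basis comes from Gram–Schmidt orthogonalization with column pivoting [14]. For $0\le m<j$, write the component of $h_j$ orthogonal to $h_1,\dots,h_m$ as $w_{j,m}\,p_{j,m}$, with $w_{j,m}>0$ and $|p_{j,m}|=1$. Number the coordinates so that
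$$w_{m,m-1}\ge w_{j,m-1}\qquad(1\le m<j). \tag{7}$$
The vectors $q_j=p_{j,j-1}$ are orthonormal, and for $1\le m<j$,
$$p_{j,m-1}=c\,q_m+s\,p_{j,m},\qquad s=\frac{w_{j,m}}{w_{j,m-1}},\qquad c^2+s^2=1. \tag{8}$$
Moreover, $w_{j,m}p_{j,m}=R^{1/2}y$ for a vector $y$ with $y_j=R_{jj}^{-1/2}\ge1$. Therefore
$$\sqrt\delta\le w_{j,m}\le1 . \tag{9}$$

### B. Exact Rotations

The next lemma performs one step of (8). Its constant is uniform over all pairs, including nearly parallel and nearly orthogonal ones. The parameter $a$ trades overshoot for time.

**Lemma 2.** *Let $p,q$ be orthonormal, and let $p'=cp+sq$ be a unit vector with $s>0$. Let $0<\beta\le1/2$ and $a\ge1$. There is a word in $p,p'$ whose value is an orthogonal matrix taking $p'$ to $q$, and whose peak is at most $ae^{19\beta}$. It has at most $K(1+1/(as))$ letters and length at most $K(1+1/(as)+\ln a)$, where $K$ depends only on $\beta$. If $c\ne0$, every rotation of the plane of $p,q$ is the value of some word in $p,p'$.*

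*Proof.* If $c=0$, take the empty word. Otherwise, changing the sign of $p$ if necessary, assume $c>0$. All letters fix the orthogonal complement of the plane, so we work in the basis $(p,q)$. The matrices $X(y)=\operatorname{diag}(y,1)$, for $y>0$, and $Y_\pm=I\pm\beta p'p'^T$ are letters. Write $S(\xi)=\left[\begin{smallmatrix}1&\xi\\0&1\end{smallmatrix}\right]$.

*Step 1: small shears.* With $y_0=(1-\beta s^2)/(1+\beta c^2)$, multiplication gives
$$W=Y_-X(y_0)Y_+=\begin{bmatrix}1-\beta&-\dfrac{2\beta^2cs}{1+\beta c^2}\\[2mm]0&(1+\beta)y_0\end{bmatrix}.$$
Consequently,
$$X(y)\,W\,X(1/y)\,W^{-1}=S\!\left(\frac{2(1-y)\beta^2cs}{(1+\beta)(1-\beta s^2)}\right).$$
Taking $|y-1|\le\beta$ produces every $S(\xi)$ with $|\xi|\le\beta^3cs$. The word has eight letters, each with $|t|\le2\beta$, so its peak is at most $e^{16\beta}$. Letters are symmetric, so reversing their order produces $S(\xi)^T$ with the same bounds.

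*Step 2: larger shears.* Let $|\xi|\le\beta c$ and $N=\lceil1/(\beta^2as)\rceil$. Then
$$S(\xi)=X(a)\,S\Big(\frac{\xi}{aN}\Big)^N X(1/a),$$
and Step 1 supplies each middle factor. Reversal again gives $S(\xi)^T$.

Both words have peak at most $ae^{17\beta}$. During the first letter, the norm is at most $a$. In the middle, the matrix is the product of an unfinished eight-letter word, a shear of size at most $\beta$, and $X(a^{\pm1})$. During the last letter, it is $X(y)S(\xi)$ or $X(y)S(\xi)^T$ with $1/a\le y\le a$.

*Step 3: rotations.* The rotation by $\varphi$ has the three-shear factorization [15]
$$S\big(-\tan(\varphi/2)\big)\,S(\sin\varphi)^T\,S\big(-\tan(\varphi/2)\big).$$
For $0\le\varphi\le\beta c$, Step 2 realizes it with peak at most $ae^{19\beta}$. Repetition gives any rotation and does not increase the peak. The rotation taking $p'$ to $q$ has angle $\arcsin c\le2c$, so $\lceil2/\beta\rceil$ repetitions suffice. The resulting word has $3\lceil2/\beta\rceil(8N+2)$ letters and length at most $3\lceil2/\beta\rceil(16\beta N+2\ln a)$. ∎

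### C. Settling-Time Analysis

The Newton flow $\dot{\tilde\theta}=-\lambda\tilde\theta$ multiplies every error by the same scalar. The following theorem reproduces this exactly at time $T$. By Theorem 1(a), its duration is optimal up to a factor depending only on $n$ and $r$.

**Theorem 2.** *Let $R\succ0$ satisfy Assumption 1 and have smallest eigenvalue $\delta$. Let $0<\varepsilon\le1/2$ and $P\ge2$. There is a piecewise constant input, depending on $R$ but not on the state, such that*
$$\Phi(T)=\varepsilon I,\qquad \|\Phi(t)\|^2\le P\ \text{ on }[0,T],\qquad T\le\frac{C_n}{r}\Big(\frac1{\sqrt{P\delta}}+\ln\frac1{\delta\varepsilon}\Big),$$
*where $C_n$ depends only on $n$.*

*Proof.* Choose $\beta$ so that $e^{19n\beta}=\sqrt2$. We claim that, for all $m<j$ and $a\ge1$, some word in $h_1,\dots,h_n$ has an orthogonal value taking $h_j$ to $p_{j,m}$, with
$$\text{peak}\le ae^{19m\beta},\qquad \text{length}\le K_m\Big(\frac1{a\,w_{j,m}}+1+\ln a\Big). \tag{10}$$
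Here $K_m$ depends only on $m$ and $n$. For $m=0$, take the empty word.

Suppose the claim holds for $m-1$. Let $s$ be as in (8), and put
$$w=w_{j,m-1},\qquad a'=\min\{a,1/s\},\qquad a''=a/a'.$$
Take as inner words those for $q_m=p_{m,m-1}$ and $p_{j,m-1}$, with parameter $a''$. By (7), both have length at most
$$\ell=K_{m-1}\Big(\frac1{a''w}+1+\ln a''\Big).$$
Take as outer word the one from Lemma 2 for the pair $q_m,p_{j,m-1}$, with parameter $a'$. Since $a's\le1$, it has at most $2K/(a's)$ letters.

Execute the inner word for $p_{j,m-1}$, and then the outer word with the inner words substituted. The value is orthogonal and takes $h_j$ to $p_{j,m}$. The substitution rule gives the peak in (10). The length is at most
$$\ell+\frac{2K(2\ell+1)}{a's}+K\ln a .$$
If $a\le1/s$, then $a'=a$ and $\ell\le2K_{m-1}/w$. If $a>1/s$, then $a's=1$ and $a''w=asw$. Since $sw=w_{j,m}$, the length bound in (10) follows in both cases. This proves the claim.

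The word $E_{q_1}(\ln\varepsilon)\cdots E_{q_n}(\ln\varepsilon)$ has value $\varepsilon I$ and peak $1$. Substitute into it the words for $q_1,\dots,q_n$, with $a=\min\{\sqrt{P/2},\delta^{-1/2}\}$. The resulting peak is at most $\sqrt2\,a\le\sqrt P$. By (9) and (10), the length is at most
$$n\ln\frac1\varepsilon+2n\max_mK_m\Big(\sqrt{\frac2{P\delta}}+2+\frac12\ln\frac1\delta\Big).$$
The additive constant is absorbed because $\ln(1/\varepsilon)\ge\ln2$. ∎

Thus allowing the excess cost to double shortens the halving time from order $1/\delta$ to order $1/\sqrt\delta$. Larger overshoot brings it down to order $\ln(2/\delta)$, and no further. The cost of coupling is also paid only once: it is added to $\ln(1/\varepsilon)$ and does not multiply it. In fact, coupling does not affect the supremum of the attainable asymptotic rates.

**Corollary 1.** *Let $R\succ0$ have unit diagonal. For every $\lambda\in(0,1)$, some periodic input, depending on $R$, gives $\Phi(T)=e^{-\lambda T}I$ over its period $T$. No overshoot bound is imposed here. Conversely, $\|\Phi(t)\|\ge e^{-t}$ for every input.*

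*Proof.* Liouville's formula gives $\det\Phi(t)\ge e^{-nt}$, which proves the converse.

Suppose first that the graph with edges $\{i,j\}$, $R_{ij}\ne0$, is connected. Put $G_{ij}=h_ih_j^T-h_jh_i^T$. The values of words form a group. By Lemma 2, it contains $e^{tG_{ij}}$ for every edge and every $t$. Since
$$[G_{ij},G_{jk}]=G_{ik}-R_{jk}G_{ij}-R_{ij}G_{jk},$$
the matrices $G_{ij}$ of the edges generate the Lie algebra of all skew-symmetric matrices. Hence the group contains $SO(n)$.

Choose $Q_1,\dots,Q_n\in SO(n)$ that perform, up to signs, the $n$ cyclic shifts of an orthonormal eigenbasis of $R$. The input $u_i\equiv1$ produces $e^{-tR}$, and
$$\prod_{k=1}^nQ_ke^{-\sigma R/n}Q_k^T=e^{-\sigma}I .$$
So $e^{-\sigma}I$ is reached in time $\sigma+T_0$, with $T_0>0$ independent of $\sigma>0$. For a disconnected graph, run the components in parallel and pad with zero input. Now take $T=T_0/(1-\lambda)$ and $\sigma=\lambda T$. ∎

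The limiting rate is the mean eigenvalue $\operatorname{tr}R/n$. It is the same as the optimal rate obtained in [7] by adding an unrestricted skew-symmetric gain.

### D. Schedules without a Hessian Estimate

We next show that the exponent $1/2$ in Theorem 1(c) is optimal. The proof uses a result of Childs and Wiebe [16, Lemma 1 and Theorem 2]. For each integer $d$, there is a fixed finite product $F(t;A,B)$ of factors $e^{c_ltA}$ and $e^{c_ltB}$, with real $c_l$, such that
$$F(t;A,B)=\exp\big(t^2[A,B]\big)+O(t^d) \tag{11}$$
uniformly for $\|A\|,\|B\|\le1$ and $0\le t\le1$. Rotation by the commutator of two projections is familiar from quantum search; see [16].

**Theorem 3.** *Fix $n$, $r$ and $\nu\in(0,1)$. There is a constant $C$ with the following property. For each $\delta\in(0,1]$, a single piecewise constant input of duration $T\le C\delta^{-1/2-\nu}$ gives*
$$\|\Phi(T)\|\le\tfrac12,\qquad\|\Phi(t)\|^2\le2\ \text{ on }[0,T]$$
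*for every $R\succeq\delta I$ satisfying Assumption 1.*

*Proof.* The schedule runs through a short list of coarse guesses at the orthogonalization (8). One guess contracts every error, and the others do almost no harm.

All constants and $o(1)$ terms below depend only on $n,r,\nu$. We may assume that $\delta$ is small, since otherwise $u_i\equiv1$ suffices. Set
$$\eta=\delta^{\nu/(2n^2)},\qquad k=\lceil2n^4/\nu\rceil,\qquad L=kn^2,\qquad\kappa=\nu/(2L),$$
and take $d$ in (11) with $\kappa d/2\ge L+2$.

*Step 1: plans.* We keep orthogonal matrices $Q_j$, initially equal to $I$, and write $p_j=Q_jh_j$ and $B_j=Q_jA_jQ_j^T$. The *move* $(i,j,\tau)$ replaces $Q_j$ by $\exp(\tau[B_j,B_i])Q_j$. If $p_j=p_i\sin\varphi+q\cos\varphi$ for a unit vector $q\perp p_i$, then
$$[B_j,B_i]=R_{ii}R_{jj}\sin\varphi\cos\varphi\,(qp_i^T-p_iq^T).$$
The move therefore acts on $p_j$ by
$$\varphi\mapsto\varphi-\tau R_{ii}R_{jj}\sin\varphi\cos\varphi . \tag{12}$$

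Let $\mathcal G$ be the set of integer powers of $1+\eta$ in $[1,\,2r^{-2}\delta^{-1/2}]$. A *plan* consists of a numbering of the coordinates and numbers $\tau_{ij},\tau'_{ij}\in\mathcal G$ for all $i<j$. It visits these pairs in lexicographic order. At each pair it makes the move $(i,j,\tau_{ij})$, followed by $k-1$ moves $(i,j,\tau'_{ij})$. A plan has at most $L$ moves. For small $\delta$, the number of plans is at most
$$n!\,\big(C\eta^{-1}\ln(1/\delta)\big)^{n(n-1)}\le\delta^{-\nu/2}.$$

*Step 2: every $R$ has a good plan.* Use the numbering (7). For $i<j$, write (8) as $p_{j,i-1}=q_i\sin\varphi+p_{j,i}\cos\varphi$ with $|\varphi|<\pi/2$. Obtain $\tau_{ij}$ and $\tau'_{ij}$ by rounding
$$\frac{\varphi}{R_{ii}R_{jj}\sin\varphi\cos\varphi}\qquad\text{and}\qquad\frac1{R_{ii}R_{jj}}$$
down to $\mathcal G$, where $\varphi/\sin\varphi=1$ at $\varphi=0$. Both numbers lie in the range of $\mathcal G$ by (9), and
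$$\tau_{ij}\le2r^{-2}\,w_{j,i-1}/w_{j,i},\qquad\tau'_{ij}\le r^{-2}. \tag{13}$$

Suppose the $k$ moves for this pair start from the exact vectors $q_i,p_{j,i-1}$. By (12), the first move leaves $|\varphi|\le2\eta$. Each later move multiplies $|\varphi|$ by at most $\eta+\varphi^2\le2\eta$. The result is within $(2\eta)^k$ of $p_{j,i}$.

For skew-symmetric $X,Y$ we have $\|e^X-e^Y\|\le\|X-Y\|$. A move is therefore $C\tau$-Lipschitz in the unit vectors $p_i,p_j$. By (13), the block of $k$ moves is $C\delta^{-1/2}$-Lipschitz. There are fewer than $n^2$ blocks, so at the end of this plan
$$|p_j-q_j|\le C\delta^{-n^2/2}\eta^k=o(1)\qquad\text{for all }j. \tag{14}$$

*Step 3: executing a plan without knowing $R$.* We now use the letters $e^{tA_j}$. Each takes time $|t|$ under an input that does not depend on $R$. For an arbitrary plan, keep words $\mathcal Q_j$, initially empty.

For the move $(i,j,\tau)$, put $N=\lceil\tau\delta^{-\kappa}\rceil$ and $t=\sqrt{\tau/N}\le\delta^{\kappa/2}$. Follow $\mathcal Q_j$ by $N$ copies of $F(t;B_j,B_i)$. Execute each factor $e^{ctB_l}$ as $\mathcal Q_le^{ctA_l}\mathcal Q_l^{-1}$, using the words from before the move.

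We claim that after $m\le L$ moves, the value of each $\mathcal Q_j$ is within $O(\delta^{L+2-m})$ of $Q_j$, and its whole path is within $o(1)$ of the orthogonal group. Assume this for some $m<L$. By (11) and $t^d\le\delta^{L+2}$, each executed copy of $F$ is within $O(\delta^{L+2-m})$ of the orthogonal matrix $\exp(t^2[B_j,B_i])$. Since $N=O(1/\delta)$, a product of at most $N$ copies is within $O(\delta^{L+1-m})$ of the corresponding power. An unfinished copy is a product of boundedly many matrices, each within $o(1)$ of the orthogonal group. This proves the claim for $m+1$.

The duration $T_j$ of $\mathcal Q_j$ depends only on the plan. A move increases $1+T_j$ to at most
$$C\tau\delta^{-\kappa}\big(1+\max\{T_i,T_j\}\big).$$
For a good plan, induction using (7) and (13) gives $1+T_j\le C\delta^{-\kappa m}/w_{j,i}$ after the pair $(i,j)$, where $m$ counts all moves so far. By (9), its final durations satisfy
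$$T_j\le C_1\delta^{-1/2-\nu/2},$$
with $C_1$ independent of $R$. Discard every plan that violates this bound. No good plan is discarded.

*Step 4: the schedule.* For each remaining plan in turn, execute $\mathcal Q_je^{-A_j/r}\mathcal Q_j^{-1}$ for $j=1,\dots,n$. There are at most $n\delta^{-\nu/2}$ such factors, so the total duration is $O(\delta^{-1/2-\nu})$.

Each factor has peak $1+o(1)$. Its value is within $O(\delta^2)$ of $e^{-B_j/r}$, which has norm at most $1$. Hence $\|\Phi(t)\|\le1+o(1)$ throughout. By (14), the $n$ factors of a good plan have product
$$\exp\Big(-\sum_j\frac{R_{jj}}r\,q_jq_j^T\Big)+o(1),$$
whose norm is at most $e^{-1}+o(1)$. Therefore $\|\Phi(T)\|\le e^{-1}+o(1)\le1/2$. ∎

Repeating this schedule reaches accuracy $\varepsilon\le1/2$ in time $O(\delta^{-1/2-\nu}\ln(1/\varepsilon))$. This matches Theorem 1(c) up to a factor $O(\delta^{-\nu})$.

### E. Stability Analysis

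We finally return to the oscillatory system (1). The map, the $\alpha_i$, the $\bar\omega_i$ and the gain bounds are fixed while $\omega\to\infty$.

**Theorem 4.** *(a) Repeat the input of Theorem 2 or 3 with period $T$, set $\gamma_i=\bar\gamma_iu_i$, and fix $Z>0$. For all sufficiently large $\omega$ such that every $\omega_iT\in2\pi\mathbb Z$, system (1) has a $T$-periodic solution within $O(\omega^{-1/2})$ of $\theta^*$. It exponentially attracts all solutions with $|z(0)|\le Z$. Its monodromy matrix in the coordinates $z$ is $\Phi(T)+O(\omega^{-1/2})$.*

*(b) Fix $T$, and take $\varepsilon$, $P$ and the initial condition as in Theorem 1(a). Suppose that, along a sequence $\omega\to\infty$, the solution of (1) satisfies (5) with admissible gains of total variation $o(\sqrt\omega)$ on $[0,T]$. Then $T$ obeys the bound in Theorem 1(a). If the gains are nonnegative, it also obeys the bound in Theorem 1(b).*

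*Proof.* (a) By Lemma 1, the period map of (1) is defined on the complex ball $|z|<2Z$, and differs there from $z\mapsto\Phi(T)z$ by $O(\omega^{-1/2})$. It is holomorphic because the right side of (1) is holomorphic in $\theta$. Cauchy's estimate shows that its derivative is $\Phi(T)+O(\omega^{-1/2})$ on $|z|\le Z$.

Since $\|\Phi(T)\|\le1/2$, the period map is a contraction of the real ball $|z|\le Z$ into itself for large $\omega$. Its fixed point has norm $O(\omega^{-1/2})$. Lemma 1 extends this bound over the period.

(b) Pass to a subsequence along which the inputs converge weak-\* in $L^\infty$. The limit is an input, and it is nonnegative if the original inputs are. The solutions of (3) are equicontinuous. By the integral form of (3), they converge uniformly to the solution for the limit input. By Lemma 1, so do the solutions of (1). The limit trajectory therefore satisfies (5), and Theorem 1 applies. ∎

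## IV. Example

For two parameters, a four-phase schedule already shows the acceleration, and it can be analyzed exactly. Let $R=\left[\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right]$ and $1/2\le\zeta<1$. Apply $u=(-1,0)$ and then $u=(0,-1)$, each for time $\ln2$. Next apply $u=(1,0)$ and then $u=(0,1)$, each for time $\ln(2/\zeta)$. With $b=1-\zeta/2$,
$$T=2\ln(4/\zeta),\qquad\Phi(T)=(I-bA_2)(I-bA_1)(I+A_2)(I+A_1).$$

The determinant is $\zeta^2$. The trace is a quadratic polynomial in $\rho^2$ with leading coefficient $b^2$. It equals $2\zeta$ at $\rho=0$ and $1+\zeta^2$ at $\rho=1$. Hence
$$\operatorname{tr}\Phi(T)=2\zeta+\rho^2\big[(1-\zeta)^2-b^2(1-\rho^2)\big].$$
Whenever $1-\zeta\le\frac12\sqrt{1-\rho^2}$, the trace lies in $[2\zeta-\frac14,\,2\zeta]$. Both Floquet multipliers then have modulus $\zeta$, so both modes decay at the rate
$$\lambda=\frac{\ln(1/\zeta)}{2\ln(4/\zeta)} .$$
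This rate does not depend on $\rho$ within that range. The behavior parallels that of the eigenvalues in Young's over-relaxation theory [9]. The best constant gains give the rate $1-|\rho|$. Table II compares the two.

**Table II. Guaranteed decay rates of the average system under the same gain bound**

| Coupling | $\zeta$ | Best constant gains | Four-phase schedule |
|---|---|---|---|
| $\lvert\rho\rvert\le0.99$ | 0.93 | 0.01 | 0.0248 |
| $\lvert\rho\rvert\le0.999$ | 0.978 | 0.001 | 0.0078 |
| $\lvert\rho\rvert\le0.9999$ | 0.993 | 0.0001 | 0.0025 |

## V. Conclusion

For averaged bounded ES on quadratic maps, one bounded phase gain per parameter suffices to give all modes the same rate under arbitrary coupling, provided that the Hessian is known and the gains may change sign. Coupling still costs time in the transient. For fixed $n$ and $r$, with $\varepsilon\le1/2$ and $P\ge2$, the optimal worst-case settling time is of order $1/\sqrt{P\delta}+\ln(1/(\delta\varepsilon))$. Predetermined schedules that use only bounds on the Hessian need time $\delta^{-1/2+o(1)}\ln(1/\varepsilon)$. Nonnegative gains need time of order $1/\delta$ just to halve the error.

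The constants in our general constructions grow rapidly with $n$, and in Theorem 3 also with $1/\nu$. These constructions establish the limits of the structure and are not tuned designs. We have not analyzed them in closed loop with an online Hessian estimator. It remains open whether the dependence on $n$ can be made polynomial, and whether the factor $\delta^{-\nu}$ can be removed.
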